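\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,booktabs,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\ee}{\mathcal{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\lle}{\widehat{\mathcal{L}}}
\newcommand{\bw}{\bm{w}}
\newcommand{\wb}{\bm{w}^*}
\newcommand{\wpop}{\bm{w}^*_{\mathcal{L}}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bG}{\bm{G}}
\newcommand{\bZ}{\bm{Z}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\reff}{r_{\mathrm{eff}}}
\DeclareMathOperator{\sign}{sign}

\title{An Elementary Proof that Early-Stopped Gradient Descent\\ is Minimax Optimal for Gaussian Mixture Classification}
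\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient descent (GD) on the logistic loss overfits when the dimension exceeds the sample size, unless it is stopped in time. Buna, Liu and Rebeschini showed that, for a Gaussian mixture with flipped labels and a fast and continuously decaying covariance spectrum, an oracle stopping rule attains the minimax excess zero-one risk. We give a short, self-contained proof of their theorem. The upper bound follows from one exponential moment estimate, with no covariance concentration, truncation, Talagrand inequality or peeling. The lower bound replaces an arbitrary classifier by a vector in the unit ball and computes a posterior mean, with no packing or Fano inequality. The conclusions are slightly stronger than the original ones: the upper bound loses a $\log\log n$ term, needs no sample size condition, and also holds in expectation. We also give a short proof of their lower bound for interpolators.
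\end{abstract}

\section{Introduction}

With more parameters than samples, a linear classifier can typically fit every training label, including the wrong ones. GD on the logistic loss eventually does so, and early stopping is the simplest way to prevent this. A natural question is whether an early-stopped iterate can be as accurate as the best possible procedure.

Buna, Liu and Rebeschini \cite{BLR} answered this question for the following model. A hidden label $\wt Y$ is uniform on $\{\pm1\}$, and one observes
\begin{align}\label{eq:model}
\bX=\wt Y\bmu+\bm\varepsilon,\quad \bm\varepsilon\sim\mc N(\bm 0,\bS),\qquad
Y=\begin{cases}-\wt Y&\text{with probability }p,\\ \wt Y&\text{with probability }1-p.\end{cases}
\end{align}
Here $\bmu\in\R^d\setminus\{\bm 0\}$, $\bS$ is positive definite, $p\in[0,1/2)$, and the hidden label, the noise and the flip are independent. Their main theorem \cite[Theorem 3]{BLR} says that an upper bound for early-stopped GD \cite[Theorem 1]{BLR} and a lower bound for all procedures \cite[Theorem 2]{BLR} have the same order when the spectrum of $\bS$ is fast and continuously decaying (FCD). This paper proves all three statements from first principles.

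\subsection{Main Contributions}

Theorems \ref{thm:upper}--\ref{thm:interp} below imply the theorems with the same numbers in \cite{BLR}, for the same step sizes and stopping rule. No result of \cite{BLR} is assumed. The proof of the main theorem uses only calculus, Gaussian integrals, and the inequalities of Jensen, Markov and Cauchy--Schwarz. Table \ref{tab} compares the arguments.

\begin{itemize}
\item (Upper bound) We subtract a deterministic quadratic from the empirical process and take a single supremum over all of $\R^d$. Once the loss is replaced by a linear function, this supremum has a closed form. A Gaussian integral then gives both the effective rank and the exponential tail (Lemma \ref{lem:offset}).
\item (Lower bound) The excess risk of any classifier is at least an \emph{affine} function of the unknown centre (Lemma \ref{lem:chow}). Its average under a prior is therefore controlled by the posterior mean, which is explicit for a hypercube prior.
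\item (Interpolation) Although it is not needed for the main theorem, we recover the interpolation lower bound by adding up the margin constraints over one set of samples.
\end{itemize}

\begin{table}[t]
\centering\small
\caption{Ingredients of the two proofs. Both upper bounds also use symmetrisation, contraction, and the curvature of the population risk. All three are proved below.}\label{tab}
\begin{tabular}{p{2.3cm}p{7cm}p{5.3cm}}
\toprule
 & In \cite{BLR} & Here\\
\midrule
Upper bound & Sample covariance concentration \cite{KL}, comparison of two effective ranks, localisation, truncation, a Talagrand-type inequality \cite{BBM}, peeling & Completing a square, a Gaussian integral, Markov's inequality\\[3pt]
Lower bound & A margin inequality, disagreement of halfspaces, Gilbert--Varshamov packing, divergence bounds, Fano's inequality & The inequality $|\sinh t|\ge|t|$, an explicit posterior mean\\[3pt]
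Interpolation & A covering argument, the spectral norm of a Gaussian matrix & The norm of one Gaussian vector\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The only earlier proof that we know is that of \cite{BLR}, and we keep several of its ideas. These are the two properties of the stopped iterate, the passage from logistic to zero-one risk through the $\bS$-norm, and the hypercube form of the hard instances. The change of measure to $\mc N(\bm0,\bS)$ and the angular formula for the risk appear in the two lower bounds of \cite{BLR}; we use them for the upper bound as well. The optimisation inequality \eqref{eq:basic} is \cite[Lemma 3.3]{WBTY}; see also \cite{PZTT}. The same paper \cite{WBTY} is the source of the idea that an interpolator must repair many negative margins using directions that carry no signal.

Replacing localisation by a negative quadratic term is the offset method of Liang, Rakhlin and Sridharan \cite{LRS}. Kanade, Rebeschini and Va\v{s}kevi\v{c}ius \cite{KRV} bound Laplace transforms of offset processes for bounded classes, using an exponential Efron--Stein inequality. Lemma \ref{lem:offset} follows this line. It combines the contraction principle of Ledoux and Talagrand \cite[Theorem 4.12]{LT}, of which we prove the case we need, with Gaussian linearisation of a quadratic form, as in Hsu, Kakade and Zhang \cite{HKZ}. A general theory of fast rates for Lipschitz losses and subgaussian covariates, based on Gaussian widths, is developed in \cite{ACL,CLL}. We do not need it.

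The vector that Lemma \ref{lem:chow} attaches to a classifier is the Gaussian version of its Chow parameters \cite{Chow}. Hypercube priors go back to Assouad \cite{Assouad}. A direct Bayesian calculation for isotropic Gaussian classification, with a prior on the sphere, appears in \cite[Appendix B]{GV}.

\paragraph{Notation:} We write $\|\bu\|_{\bm A}^2=\bu^\top\bm A\bu$, and $\|\cdot\|$ for the Euclidean and spectral norms. The eigenvalues of $\bS$ are $\lambda_1\ge\dots\ge\lambda_d>0$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bZ\sim\mc N(\bm0,\bI_d)$ is independent of everything else. We set $\sign(0)=1$. The symbols $\lesssim$ and $\asymp$ hide factors that do not depend on $n$ or $d$.

\section{Problem Setup}\label{sec:setup}

A score $h:\R^d\to\R$ has zero-one risk $\ee(h)=\P(\sign h(\bX)\ne Y)$, and $\ee(\bw)$ denotes the risk of $\bm x\mapsto\bm x^\top\bw$. The linear score given by $\wb=\bS^{-1}\bmu$ has the least risk among all scores; see \eqref{eq:excess}. We use the constants
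\begin{gather*}
q=1-2p,\qquad s=\|\wb\|_{\bS},\qquad \nu=1+s^2,\\
R=4\|\wb\|+1,\qquad \alpha=\tfrac14e^{-s^2/2}\big(1+\lambda_1R^2/2\big)^{-3/2}.
\end{gather*}
Let $S=(\bX_i,Y_i)_{i=1}^n$ be an i.i.d.\ sample from \eqref{eq:model}, and let $\ell(z)=\log(1+e^{-z})$. The population and empirical logistic risks are
\[
\LL(\bw)=\E\,\ell(Y\bX^\top\bw),\qquad \lle(\bw)=\frac1n\sum_{i=1}^n\ell(Y_i\bX_i^\top\bw).
\]

\begin{lemma}[Minimiser and curvature of the logistic risk]\label{lem:pop}
The function $\LL$ has a unique minimiser $\wpop=\rho^*\wb$, where $\rho^*\in(0,2]$ depends only on $s$ and $p$. If $\|\bw\|\le R$, then
\[
\LL(\bw)-\LL(\wpop)\ge\frac\alpha2\|\bw-\wpop\|_{\bS}^2 .
\]
\end{lemma}

\paragraph{Training via GD:} Let $\beta=\|n^{-1}\sum_i\bX_i\bX_i^\top\|$ and $0<\gamma\le\min(1,1/\beta)$. The iterates are $\bw_0=\bm0$ and $\bw_{t+1}=\bw_t-\gamma\nabla\lle(\bw_t)$.

\paragraph{Early stopping:} The oracle rule of \cite{BLR} is $\tau=\inf\{t\ge1:\|\bw_t\|\ge4\|\wb\|\}$. It enters the analysis only through the next lemma.

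\begin{lemma}[The early-stopped iterate]\label{lem:gd}
If $d\ge n$, then $\tau<\infty$ almost surely. Whenever $\tau<\infty$,
\[
\bw_\tau\in\mc W:=\{\bw:\|\bw\|\le R,\ \lle(\bw)\le\lle(\wpop)\}.
\]
\end{lemma}

Both lemmas are proved in Appendix \ref{app:setup}.

\section{Minimax Optimality of Early-Stopped GD}

The upper bound is stated in terms of the effective rank, and the lower bound in terms of an eigenvalue count:
\[
\reff(\eta)=\sum_{i=1}^d\frac{\lambda_i}{\lambda_i+\eta},\qquad N(\eta)=|\{i:\lambda_i\ge\eta\}|.
\]
We give the two bounds in turn and then compare them.

\subsection{Upper Bound for Early-Stopped GD}

\begin{thm}[Upper bound]\label{thm:upper}
Let $n\ge1$, $\eta>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $\bw\in\mc W$, and in particular $\bw_\tau$ if $\tau<\infty$, satisfies
\begin{align}\label{eq:upper}
\ee(\bw)-\ee(\wb)\le\frac{1-2p}{(\rho^*)^2s}\left(\frac{32\nu}{\alpha^2}\cdot\frac{\reff(\eta)+2\log(1/\delta)}{n}+4R^2\eta\right).
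\end{align}
If $d\ge n$, then $\E[\ee(\bw_\tau)-\ee(\wb)]$ obeys the same bound with $\log(1/\delta)$ replaced by $0$.
\end{thm}

In \cite[Theorem 1]{BLR}, the bracket in \eqref{eq:upper} is replaced by
\[
\mathsf c_1\left(\frac{\reff(\eta)+\log(1/\delta)+\log\log n+\mathsf c_2}{n}+\mathsf c_3\eta\right),
\]
with constants depending only on $\bmu$ and $\bS$, for $n\ge3$ and under two further conditions on $n$, $\eta$ and $\delta$. That statement follows by taking $\mathsf c_1=64\nu/\alpha^2$, $\mathsf c_3=4R^2/\mathsf c_1$ and any $\mathsf c_2>0$. The two conditions are not needed.

\subsubsection{Proof Techniques}

The proof, in Appendix \ref{app:upper}, combines Lemma \ref{lem:pop} with two lemmas that hold on the whole of $\R^d$. The first needs no assumption that $\bw$ is close to $\wpop$.

\begin{lemma}[Global calibration]\label{lem:cal}
For every $\bw\in\R^d$,
\[
\ee(\bw)-\ee(\wb)\le\frac{q}{(\rho^*)^2s}\|\bw-\wpop\|_{\bS}^2 .
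\]
\end{lemma}

The second is the only concentration estimate in the upper bound. It concerns the process
\[
D(\bu)=(\LL-\lle)(\wpop+\bu)-(\LL-\lle)(\wpop).
\]

\begin{lemma}[Exponential moment]\label{lem:offset}
Let $\kappa,\eta>0$ and $\bm A=\bS+\eta\bI_d$. Then
\[
W:=\sup_{\bu\in\R^d}\big\{\kappa D(\bu)-4\nu\kappa^2\|\bu\|_{\bm A}^2\big\}
\qquad\text{satisfies}\qquad \E\,e^{nW}\le e^{\reff(\eta)/2}.
\]
\end{lemma}

The subtracted term is quadratic in $\kappa$. For small $\kappa$, its $\bS$ part is therefore absorbed by the curvature of $\LL$, and its $\eta\bI_d$ part gives the term $4R^2\eta$ in \eqref{eq:upper}.

\subsection{Statistical Lower Bound}

Fix $\bS$ and $p$, and write $\E_{\bmu}$ for expectation over a sample with centre $\bmu$. A procedure is a measurable map from samples $S$ to scores $\wh h_S$, which need not be linear. The hard centres lie in
\[
\mc U=\big\{\bmu:\|\bmu\|_{\bS^{-1}}=1,\ \|\bS^{-1}\bmu\|\le\sqrt{2/\lambda_1}\big\}.
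\]

\begin{thm}[Lower bound]\label{thm:lower}
Let $n\ge1$ and $0<\eta\le\lambda_2$. For every procedure there is a $\bmu\in\mc U$ such that
\[
\E_{\bmu}\big[\ee(\wh h_S)-\ee(\wb)\big]\ge\frac{1-2p}{67}\min\left\{\frac{\eta}{\lambda_1},\frac{N(\eta)-1}{n}\right\}.
\]
\end{thm}

With $\eta=2\wt\eta_n$, this is \cite[Theorem 2]{BLR} without the hypothesis $N(2\wt\eta_n)>9$. The proof, in Appendix \ref{app:lower}, rests on the following reduction from classification to the estimation of a unit vector.

\begin{lemma}[From classifiers to vectors]\label{lem:chow}
For a score $h$, let $\bm c(h)=\sqrt{\pi/2}\;\E[\bZ\sign h(\bS^{1/2}\bZ)]$, which does not depend on $\bmu$. Then $\|\bm c(h)\|\le1$. If $\bmu=\bS^{1/2}\bv$ with $\|\bv\|=1$, then
\[
\ee(h)-\ee(\wb)\ge\frac{q}{\sqrt{2\pi e}}\big(1-\bv^\top\bm c(h)\big).
\]
\end{lemma}

\subsection{Statistical Optimality for Fast and Continuously Decaying Spectra}

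As in \cite{BLR}, the critical level is $\eta_n^*=\sup\{\eta>0:N(\eta)\ge n\eta\}$.

\begin{assumption}[FCD spectrum]\label{ass}
There is a constant $K$ such that $\sum_{i:\lambda_i<\eta}\lambda_i\le K\eta N(\eta)$ for all $\eta\in(0,2\eta_n^*]$.
\end{assumption}

\begin{thm}[Minimax optimality]\label{thm:main}
Under Assumption \ref{ass}, $N(\eta)/2\le\reff(\eta)\le(1+K)N(\eta)$ on $(0,2\eta_n^*]$, and
\begin{align}\label{eq:critical}
\max\{1,n\eta_n^*\}\le N(\eta_n^*)\le2\reff(\eta_n^*)\le2(1+K)\,n\eta_n^*.
\end{align}
Suppose also that $N(\eta_n^*)\ge2$. Then, for fixed $\delta$, the bounds of Theorems \ref{thm:upper} and \ref{thm:lower} at $\eta=\eta_n^*$ are both of order $\eta_n^*$. For $d\ge n$,
\[
c\,\eta_n^*\le\inf_{\wh h}\sup_{\bmu\in\mc U}\E_{\bmu}\big[\ee(\wh h_S)-\ee(\wb)\big]\le\sup_{\bmu\in\mc U}\E_{\bmu}\big[\ee(\bw_\tau)-\ee(\wb)\big]\le C\eta_n^*,
\]
where $c,C>0$ depend only on $K$, $\lambda_1$ and $p$.
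\end{thm}

In \cite[Theorem 3]{BLR} it is assumed that $\eta_n^*\to0$ and $\log\log n\lesssim n\eta_n^*$. The second assumption forces $N(\eta_n^*)\ge n\eta_n^*\to\infty$, so Theorem \ref{thm:main} contains that result. The explicit rates of \cite{BLR} follow too. Both proofs are in Appendix \ref{app:fcd}.

\begin{cor}[Polynomial and exponential spectra]\label{cor}
Let $d\ge n$, with $n$ sufficiently large. The minimax risk over $\mc U$ and the worst-case expected excess risk of $\bw_\tau$ over $\mc U$ are both of order $n^{-2a/(2a+1)}$ if $\lambda_i\asymp i^{-2a}$ with $a>1/2$. They are both of order $(\log n)/n$ if $\lambda_i\asymp e^{-bi}$ with $b>0$.
\end{cor}

\section{Interpolation Lower Bound}

The remaining theorem of \cite{BLR} shows that these rates can be lost if GD is never stopped. Appendix \ref{app:interp} proves the following form of it.

\begin{thm}[Interpolators]\label{thm:interp}
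Let $\zeta=\Phi(-1-s)$. With probability at least $1-2e^{-\zeta n/8}$, every $\bw$ with $\min_iY_i\bX_i^\top\bw>0$ satisfies
\[
\ee(\bw)-\ee(\wb)\ge(1-2p)\,\frac{\zeta s\phi(s)}{8}\cdot\frac{n}{n+d}.
\]
\end{thm}

For $s\asymp1$, the failure probability is at most $\delta$ once $n$ exceeds a constant multiple of $\log(2/\delta)$. Since $n+d\le2(\sqrt n+\sqrt{d-k})^2$ for every $k\le\min(n,d)$, this gives \cite[Theorem 4]{BLR}.

\section{Conclusion}

The minimax optimality of early-stopped GD in the model \eqref{eq:model} comes down to two explicit calculations: the maximum of a concave quadratic for the upper bound, and a posterior mean for the lower bound. As in \cite{BLR}, the stopping rule uses the unknown norm $\|\wb\|$, and optimality refers to the dependence on $n$. We make no claim that the dependence on $p$ or $s$ is sharp.

\appendix
\section*{Technical Appendices}

\section{Properties of the Gaussian Mixture Model}

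Let $\bG=\bS^{1/2}\bZ$ and $T=\bG^\top\wb\sim\mc N(0,s^2)$. The law $\mc N(\pm\bmu,\bS)$ has density $\exp(\pm\bm x^\top\wb-s^2/2)$ with respect to the law of $\bG$, and $\E[Y\mid\wt Y,\bX]=q\wt Y$. Hence, whenever $f(\bX)$ is integrable,
\begin{align}\label{eq:tilt}
\E f(\bX)=e^{-s^2/2}\,\E[f(\bG)\cosh T],\qquad
\E[Yf(\bX)]=q\,e^{-s^2/2}\,\E[f(\bG)\sinh T].
\end{align}
Since $\ee(h)=\frac12-\frac12\E[Y\sign h(\bX)]$, the second identity gives
\begin{align}\label{eq:excess}
\ee(h)-\ee(\wb)=\frac q2\,e^{-s^2/2}\,\E\big[|\sinh T|\,\big(1-\sign(T)\sign h(\bG)\big)\big].
\end{align}

For a linear score, let $\theta\in[0,\pi]$ be the angle between $\bS^{1/2}\bw$ and $\bS^{1/2}\wb$. Then $\wt Y\bX^\top\bw/\|\bw\|_{\bS}\sim\mc N(s\cos\theta,1)$, so $\ee(\bw)=p+q\Phi(-s\cos\theta)$. This also holds for $\bw=\bm0$ if we set $\theta=\pi/2$. The excess risk is thus $q\int_{s\cos\theta}^s\phi$, and
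\begin{align}\label{eq:angle}
qs\,\phi(s)(1-\cos\theta)\le\ee(\bw)-\ee(\wb)\le qs\,\phi(0)(1-\cos\theta).
\end{align}
Finally, $\cosh x\le e^{x^2/2}$ and $|\bu^\top\bmu|\le s\|\bu\|_{\bS}$ give
\begin{align}\label{eq:mgf}
\E\,e^{\bu^\top\bX}=\cosh(\bu^\top\bmu)\,e^{\|\bu\|_{\bS}^2/2}\le e^{\nu\|\bu\|_{\bS}^2/2}.
\end{align}

\section{Proofs Omitted from Section \ref{sec:setup}}\label{app:setup}

\begin{proof}[Proof of Lemma \ref{lem:pop}]
Since $\ell'(z)=\frac12(\tanh(z/2)-1)$, we have $\nabla\LL(\bw)=\frac12\E[\bX(\tanh(\bX^\top\bw/2)-Y)]$. By \eqref{eq:tilt} and $\E[\bG\mid T]=T\bmu/s^2$,
\[
\nabla\LL(\rho\wb)=\frac{e^{-s^2/2}}{2s^2}F(\rho)\,\bmu,\qquad
F(\rho)=\E\big[T\big(\cosh T\tanh(\rho T/2)-q\sinh T\big)\big].
\]
The function $F$ is continuous and depends only on $s$ and $p$. Also $F(0)=-q\,\E[T\sinh T]<0$ and $F(2)=(1-q)\E[T\sinh T]\ge0$. So $F$ has a zero $\rho^*\in(0,2]$, and $\rho^*\wb$ is a stationary point of $\LL$.

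Next, $\ell''(z)=1/(4\cosh^2(z/2))\ge\frac14e^{-z^2/4}$. By \eqref{eq:tilt} and $\cosh T\ge1$,
\[
\nabla^2\LL(\bw)\succeq\tfrac14e^{-s^2/2}\,\E\big[e^{-(\bG^\top\bw)^2/4}\bG\bG^\top\big]\succeq\tfrac14e^{-s^2/2}\big(1+\|\bw\|_{\bS}^2/2\big)^{-3/2}\,\bS .
\]
For the last step, rotate $\bZ$ so that $\bG^\top\bw=\sigma Z_1$, where $\sigma=\|\bw\|_{\bS}$. The matrix $\E[e^{-\sigma^2Z_1^2/4}\bZ\bZ^\top]$ is diagonal, with first entry $(1+\sigma^2/2)^{-3/2}$ and remaining entries $(1+\sigma^2/2)^{-1/2}$.

Thus $\LL$ is strictly convex, and $\wpop=\rho^*\wb$ is its unique minimiser. On the ball $\|\bw\|\le R$, which contains $\wpop$, we have $\nabla^2\LL\succeq\alpha\bS$. Taylor's theorem finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:gd}]
Since $|\ell'|\le1$ and $0\le\ell''\le1$, we have $\|\nabla\lle\|\le\sqrt\beta$ and $\bm0\preceq\nabla^2\lle\preceq\beta\bI_d$. Write $\bm g_t=\nabla\lle(\bw_t)$. Taylor's theorem and $\gamma\beta\le1$ give $\lle(\bw_{t+1})\le\lle(\bw_t)-\frac\gamma2\|\bm g_t\|^2$. Together with convexity, this shows that for every $\bu$,
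\[
\|\bw_{t+1}-\bu\|^2-\|\bw_t-\bu\|^2=2\gamma\bm g_t^\top(\bu-\bw_t)+\gamma^2\|\bm g_t\|^2\le2\gamma\big(\lle(\bu)-\lle(\bw_{t+1})\big).
\]
Summing, and using that $\lle(\bw_t)$ is nonincreasing, we get
\begin{align}\label{eq:basic}
2\gamma t\big(\lle(\bw_t)-\lle(\bu)\big)\le\|\bu\|^2-\|\bw_t-\bu\|^2 .
\end{align}

If $d\ge n$, the $\bX_i$ are almost surely linearly independent. Some $\bu$ then has $Y_i\bX_i^\top\bu=1$ for all $i$, and scaling it shows that $\inf\lle=0$. By \eqref{eq:basic}, $\lle(\bw_t)\to0$. As $\lle$ is positive and continuous, $\|\bw_t\|\to\infty$, so $\tau<\infty$.

Now suppose $\tau<\infty$. Each step has length at most $\gamma\sqrt\beta\le1$, so $\|\bw_\tau\|\le R$. Also $\|\bw_\tau\|\ge4\|\wb\|\ge2\|\wpop\|$, so the right side of \eqref{eq:basic} is nonpositive for $t=\tau$ and $\bu=\wpop$.
\end{proof}

\section{Proof of the Early-Stopped GD Upper Bound}\label{app:upper}

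\begin{proof}[Proof of Lemma \ref{lem:cal}]
The vector $\bS^{1/2}\wpop$ has length $\rho^*s$ and makes the angle $\theta$ with $\bS^{1/2}\bw$. If $\theta<\pi/2$, then $\|\bw-\wpop\|_{\bS}\ge\rho^*s\sin\theta$ and $1-\cos\theta\le\sin^2\theta$. Otherwise $\|\bw-\wpop\|_{\bS}\ge\rho^*s$. In both cases
$1-\cos\theta\le2\|\bw-\wpop\|_{\bS}^2/(\rho^*s)^2$. Now apply \eqref{eq:angle} and $2\phi(0)<1$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:offset}]
Put
\[
g_i(\bu)=\ell\big(Y_i\bX_i^\top(\wpop+\bu)\big)-\ell\big(Y_i\bX_i^\top\wpop\big),\qquad Q(\bu)=4n\nu\kappa^2\|\bu\|_{\bm A}^2,
\]
so that $nW=\sup_{\bu}\{\kappa\sum_i(\E g_i-g_i)-Q\}$. Each supremum below is of a Lipschitz function minus $Q$, so it is finite and measurable.

\paragraph{Step 1: Symmetrisation.} Let $g_i'$ be defined from an independent copy of the sample, and let $\epsilon_i$ be independent uniform signs. Then
\[
\E\,e^{nW}\le\E\exp\sup_{\bu}\Big\{\kappa\sum_i\epsilon_i(g_i'-g_i)-Q\Big\}\le\E\exp\sup_{\bu}\Big\{2\kappa\sum_i\epsilon_ig_i-Q\Big\}.
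\]
The first inequality uses Jensen's inequality and the symmetry of $g_i'-g_i$. For the second, the middle supremum is at most the average of $\sup\{2\kappa\sum_i\epsilon_ig_i'-Q\}$ and $\sup\{-2\kappa\sum_i\epsilon_ig_i-Q\}$. These two variables have the same law, and the exponential is convex.

\paragraph{Step 2: Contraction.} We replace $g_i(\bu)$ by $Y_i\bX_i^\top\bu$, one index at a time, and check that the last expectation does not decrease. Fix the sample and all signs except $\epsilon_i$. Let $\varphi=2\kappa g_i$ and $z(\bu)=2\kappa Y_i\bX_i^\top\bu$, and let $\psi$ collect all other terms, including $-Q$. Set
\[
x_\pm=\sup_{\bu}e^{\psi\pm\varphi},\qquad y_\pm=\sup_{\bu}e^{\psi\pm z},\qquad M=\max(y_+,y_-).
\]
We must show that $x_++x_-\le y_++y_-$. Since $\ell$ is $1$-Lipschitz, $|\varphi|\le|z|$, so $x_\pm\le M$. For the same reason,
\[
x_+x_-\le\sup_{\bu,\bu'}e^{\psi(\bu)+\psi(\bu')+|z(\bu)-z(\bu')|}=y_+y_-,
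\]
where the equality holds because $\bu$ and $\bu'$ can be exchanged. Expanding $(M-x_+)(M-x_-)\ge0$ now gives
\[
x_++x_-\le M+\frac{x_+x_-}{M}\le M+\frac{y_+y_-}{M}=y_++y_- .
\]

\paragraph{Step 3: A Gaussian integral.} Let $\bm V=\sum_i\epsilon_iY_i\bX_i$. Since $\bX$ is symmetric, $\bm V$ is a sum of $n$ independent copies of $\bX$. We complete the square, use $e^{\|\bm x\|^2/2}=\E\,e^{\bm x^\top\bZ}$, and then apply \eqref{eq:mgf} conditionally on $\bZ$:
\begin{align*}
\E\,e^{nW}&\le\E\exp\sup_{\bu}\big\{2\kappa\bm V^\top\bu-Q(\bu)\big\}
=\E\exp\frac{\|\bm A^{-1/2}\bm V\|^2}{4n\nu}
=\E\exp\frac{\bm V^\top\bm A^{-1/2}\bZ}{\sqrt{2n\nu}}\\
&\le\E\exp\frac{\|\bm A^{-1/2}\bZ\|_{\bS}^2}{4}
=\prod_{j=1}^d\Big(1-\frac{\lambda_j}{2(\lambda_j+\eta)}\Big)^{-1/2}\le e^{\reff(\eta)/2}.
\end{align*}
The last step uses $1-x/2\ge e^{-x}$ for $x\in[0,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
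Let $\bw\in\mc W$ and $\bu=\bw-\wpop$. Then $\|\bu\|\le2R$. Since $\lle(\bw)\le\lle(\wpop)$, Lemma \ref{lem:pop} gives $D(\bu)\ge\frac\alpha2\|\bu\|_{\bS}^2$. With $\kappa=\alpha/(16\nu)$ in Lemma \ref{lem:offset},
\[
W\ge\frac{\alpha^2}{32\nu}\|\bu\|_{\bS}^2-\frac{\alpha^2}{64\nu}\big(\|\bu\|_{\bS}^2+\eta\|\bu\|^2\big),
\qquad\text{so}\qquad
\|\bu\|_{\bS}^2\le\frac{64\nu}{\alpha^2}W+4R^2\eta .
\]
By Markov's inequality, $nW\le\reff(\eta)/2+\log(1/\delta)$ with probability at least $1-\delta$. By Jensen's inequality, $n\E W\le\reff(\eta)/2$. Lemmas \ref{lem:gd} and \ref{lem:cal} now give both claims.
\end{proof}

\begin{remark}[Explicit constants]
The bound \eqref{eq:upper} also implies \cite[Theorem 1]{BLR} with the particular constants computed there. These satisfy $\mathsf c_1\ge7500e^{6H}$ and $\mathsf c_1\mathsf c_3\ge7500R^2$, where $H=R\|\bS+\bmu\bmu^\top\|^{1/2}$. Since $s^2\le H$ and $1+\lambda_1R^2/2\le e^H$, we have $64\nu/\alpha^2\le1024e^{5H}$.
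\end{remark}

\section{Proof of the Statistical Lower Bound}\label{app:lower}

\begin{proof}[Proof of Lemma \ref{lem:chow}]
For a unit vector $\bu$ we have $\bu^\top\bm c(h)\le\sqrt{\pi/2}\,\E|\bu^\top\bZ|=1$, so $\|\bm c(h)\|\le1$. If $\bmu=\bS^{1/2}\bv$ with $\|\bv\|=1$, then $s=1$ and $T=\bv^\top\bZ$. Using $|\sinh T|\ge|T|$ in \eqref{eq:excess},
\[
\ee(h)-\ee(\wb)\ge\frac{q}{2\sqrt e}\,\E\big[|T|-T\sign h(\bG)\big]=\frac{q}{\sqrt{2\pi e}}\big(1-\bv^\top\bm c(h)\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Choose orthonormal coordinates in which $\bS=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$. Let
\[
m=N(\eta)-1\ge1,\qquad \omega^2=\frac12\min\Big\{\frac{\eta}{m\lambda_1},\frac1n\Big\},
\]
and note that $m\omega^2\le1/2$. Draw the unit vector $\bv=(\sqrt{1-m\omega^2},\pm\omega,\dots,\pm\omega,0,\dots,0)$ with $m$ independent uniform signs. The centre $\bmu=\bS^{1/2}\bv$ lies in $\mc U$, because
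\[
\|\bS^{-1}\bmu\|^2=\sum_j\frac{v_j^2}{\lambda_j}\le\frac1{\lambda_1}+\frac{m\omega^2}{\eta}\le\frac2{\lambda_1}.
\]

Draw $S$ with this centre, and let $\bar\bv$ be the conditional mean of $\bv$ given $S$ and the hidden labels. Given $\bv$, the vectors $\wt Y_i\bS^{-1/2}\bX_i$ are i.i.d.\ $\mc N(\bv,\bI_d)$ and independent of all the labels, whose law does not involve $\bv$. Let $\bm B$ be the sum of these vectors. As $\|\bv\|=1$, the likelihood is proportional to $e^{\bv^\top\bm B}$. So, for $2\le j\le m+1$,
\[
\bar v_j=\omega\tanh(\omega B_j),\qquad
\E\bar v_j^2\le\omega^4\,\E B_j^2=\omega^2(n\omega^2+n^2\omega^4)\le\tfrac34\omega^2 .
\]
The other coordinates of $\bv$ are deterministic, so $\E\|\bar\bv\|^2\le1-m\omega^2/4$. The vector $\bm c(\wh h_S)$ is a function of $S$ with norm at most one, and therefore
\[
\E\big[\bv^\top\bm c(\wh h_S)\big]=\E\big[\bar\bv^\top\bm c(\wh h_S)\big]\le\big(\E\|\bar\bv\|^2\big)^{1/2}\le1-\frac{m\omega^2}{8}.
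\]
By Lemma \ref{lem:chow}, the expected excess risk, averaged over the signs, is at least
\[
\frac{q\,m\omega^2}{8\sqrt{2\pi e}}=\frac{q}{16\sqrt{2\pi e}}\min\Big\{\frac\eta{\lambda_1},\frac mn\Big\}.
\]
Some choice of signs attains at least the average, and $16\sqrt{2\pi e}<67$.
\end{proof}

\section{Proofs for Fast and Continuously Decaying Spectra}\label{app:fcd}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The term $\lambda_i/(\lambda_i+\eta)$ lies in $[1/2,1]$ if $\lambda_i\ge\eta$, and is at most $\lambda_i/\eta$ otherwise. With Assumption \ref{ass}, this gives the comparison of $\reff$ and $N$.

The set defining $\eta_n^*$ is nonempty and bounded, and $N$ is left-continuous. Hence the integer $N(\eta_n^*)$ is at least $n\eta_n^*>0$. For $\eta\in(\eta_n^*,2\eta_n^*]$ we have $\reff(\eta)\le(1+K)N(\eta)<(1+K)n\eta$. Letting $\eta\downarrow\eta_n^*$ completes \eqref{eq:critical}.

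By \eqref{eq:critical}, both $\reff(\eta_n^*)/n$ and $1/n$ are at most $2(1+K)\eta_n^*$. So the bounds of Theorem \ref{thm:upper} at $\eta_n^*$ are of order $\eta_n^*$. This is uniform over $\mc U$, on which $s=1$, $R\le4\sqrt{2/\lambda_1}+1$, and $\rho^*$ depends only on $p$. If $N(\eta_n^*)\ge2$, then $\eta_n^*\le\lambda_2$ and $N(\eta_n^*)-1\ge n\eta_n^*/2$. Theorem \ref{thm:lower} then applies, and its minimum lies between $\eta_n^*\min\{1/\lambda_1,1/2\}$ and $\eta_n^*/\lambda_1$.

It remains to check the middle inequality of the final display, since $\bw_\tau$ uses $\|\wb\|$ and so is not itself a procedure. We read the infimum there as ranging over all procedures, including those that are told $\|\wb\|$; the inequality is then immediate. The lower bound is unaffected, because $\|\wb\|^2=\sum_jv_j^2/\lambda_j$ is the same for all centres in the proof of Theorem \ref{thm:lower}. The infimum over procedures without this information has the same order. Indeed, on $\mc U$ one can replace $\|\wb\|$ by its known upper bound $\sqrt{2/\lambda_1}$ in the definitions of $\tau$ and $R$, and the proofs of Lemmas \ref{lem:pop} and \ref{lem:gd} and Theorem \ref{thm:upper} are unchanged.
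\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\eta\le\lambda_1$ and $k=N(\eta)\ge1$. The sum $\sum_{i>k}\lambda_i$ is empty if $k=d$. Otherwise, for both spectra, $\sum_{i>k}\lambda_i\lesssim k\lambda_{k+1}<k\eta$. So the FCD inequality holds on $(0,\lambda_1]$.

The definition of $\eta_n^*$ gives $\min\{\lambda_k,k/n\}\le\eta_n^*\le\max\{\lambda_k,k/n\}$ for every $k\le d$. Take $k=\lceil n^{1/(2a+1)}\rceil$ in the polynomial case and $k=\lceil b^{-1}\log(n/\log n)\rceil$ in the exponential case. For large $n$ we have $k\le n\le d$ and $\lambda_k\asymp k/n$, so $\eta_n^*\asymp k/n$, which is the stated rate. In particular $2\eta_n^*\le\lambda_1$ and $N(\eta_n^*)\ge n\eta_n^*\ge2$ for large $n$, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Proof of the Interpolation Lower Bound}\label{app:interp}

\begin{proof}[Proof of Theorem \ref{thm:interp}]
Take an orthonormal basis whose first vector is $\bS^{1/2}\wb/s$, and write $Y_i\bS^{-1/2}\bX_i=(T_i,\bm N_i)$. Then $T_i$ is a mixture of $\mc N(s,1)$ and $\mc N(-s,1)$, and $\bm N_i\sim\mc N(\bm0,\bI_{d-1})$ is independent of $T_i$.

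Let $J=\{i:T_i\le-1\}$. Since $\P(T_i\le-1)\ge\zeta$, Chernoff's bound for the binomial distribution gives $\P(|J|<\zeta n/2)\le e^{-\zeta n/8}$. Given a nonempty $J$, the vector $\bm g=|J|^{-1/2}\sum_{i\in J}\bm N_i$ is standard normal, so $\E\,e^{\|\bm g\|^2/4}=2^{(d-1)/2}\le e^{d/2}$. By Markov's inequality, $\|\bm g\|^2>2d+n$ has probability at most $e^{-n/4}$. Thus, with probability at least $1-2e^{-\zeta n/8}$, both $|J|\ge\zeta n/2$ and $\|\bm g\|^2\le2d+n$ hold.

On this event, let $\bw$ be an interpolator. In our basis, $\bS^{1/2}\bw/\|\bw\|_{\bS}=(\cos\theta,\bu)$ with $\|\bu\|=\sin\theta$. If $\cos\theta>0$, summing the margins over $J$ gives
\[
0<\sum_{i\in J}\big(T_i\cos\theta+\bm N_i^\top\bu\big)\le-|J|\cos\theta+\sqrt{|J|}\,\|\bm g\|\sin\theta .
\]
Hence $|J|\cos^2\theta\le\|\bm g\|^2\sin^2\theta$, and
\[
1-\cos\theta\ge\frac{\sin^2\theta}{2}\ge\frac{|J|}{2(|J|+\|\bm g\|^2)}\ge\frac{\zeta n}{8(n+d)}.
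\]
If $\cos\theta\le0$, the final bound on $1-\cos\theta$ is trivial. The left inequality in \eqref{eq:angle} finishes the proof.
\end{proof}

\end{document}
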